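# Sharp Rate Requirements for Cross-validated Targeted Maximum Likelihood Estimation with Finite-dimensional Fluctuations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the initial estimator must converge for a cross-validated targeted maximum likelihood estimator (CV-TMLE) to be efficient in a randomized trial with known treatment mechanism. We treat analytic real-valued parameters, and analytic $k$-dimensional fluctuations that are determined by the current fit and have nonsingular information. Errors are measured in supremum norm, and the number of folds is fixed and at least three.

The estimator of Zheng and van der Laan (2010) pools the fluctuation over the folds and averages the resulting substitution estimators. For it we prove a gap theorem. Either consistency of the initial estimator suffices, or, at generic distributions, root-$n$ consistency fails for some initial estimator at every rate slower than $n^{-1/(2k+4)}$. Locally, the first case can be arranged exactly when the parameter is a coefficient in a nondegenerate system of $k$ linear moment equations. For the log relative risk it never occurs, and the exponent $1/(2k+4)$ is attained for every $k$ up to the dimension of the model.

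If each fold is targeted separately, the sharp exponent in the gap theorem is $1/(2k+2)$. If the parameter has a Hessian of infinite rank, neither estimator improves on $n^{-1/4}$, whatever $k$ is. We also show that the general theorem of Zheng and van der Laan, which imposes no rate in a trial, is false as stated. Their results for the additive effect are not affected.

## 1 Introduction.

Inference based on machine learning usually assumes that the learner converges faster than $n^{-1/4}$, which can rarely be checked. Randomized trials offer a way around this assumption. The treatment mechanism is known, so for the additive effect the second order remainder vanishes. Zheng and van der Laan (2010) combined this fact with a cross-validated version of the TMLE of van der Laan and Rubin (2006), and obtained efficiency from consistency of the initial estimator alone. Their Theorems 1 and 5 assert the same for a class of nonlinear parameters.

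In this article we find how far that conclusion extends, when the analyst may choose the loss function and the fluctuation model and may add clever covariates. Under the regularity conditions of section 2, each choice has an *order* $m\in\{2,3,\ldots,\infty\}$, and

$$\hat\Psi(P_n)-\psi_0=P_nD^*(P_0)+O_P(\delta_n^m)+o_P(n^{-1/2}).$$

Here $D^*$ is the efficient influence curve and $\delta_n$ is the supremum norm error of the initial estimator. At generic $P_0$ the middle term is attained. Our main result is that a pooled fluctuation of dimension $k$ satisfies

$$m\le k+2\qquad\text{or}\qquad m=\infty .$$

The corresponding bound for fold-specific targeting is $k+1$. Both bounds are sharp, and we characterize locally the parameters for which $m=\infty$ is possible. The table gives the weakest requirement on $\delta_n$ that a choice of fluctuation can achieve.

| Parameter | Pooled | Fold-specific |
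|---|---|---|
| Additive effect, relative risk | $o_P(1)$, with $k=1$ | $o_P(1)$, with $k=1$ |
| Log relative risk | $o_P(n^{-1/(2k+4)})$ in dimension $k$ | $o_P(1)$, with $k=1$ |
| Mann–Whitney parameter, continuous outcome | $o_P(n^{-1/4})$ for all $k$ | $o_P(n^{-1/4})$ for all $k$ |

Later analyses of sample splitting, such as Chernozhukov et al. (2018) and Levy (2018), give sufficient conditions that bound the remainder. Karim and Fu (2026) compare pooled and fold-specific targeting of the additive effect by simulation. Extra scores or higher order orthogonality are known to reduce remainders (Mackey et al. (2018), van der Laan et al. (2021), Pimentel et al. (2025)). We know of no earlier result on how much $k$ scores can achieve. The lower bounds of Balakrishnan et al. (2023) and Jin and Syrgkanis (2024) hold for all estimators. Bounds of that kind cannot explain the failure of root-$n$ consistency studied here, since inverse weighting estimates every parameter in the table at that rate. Our bounds concern the CV-TMLE. Their antecedents in geometry and functional equations are described in section 4.1.

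Section 2 defines the estimators and their orders. Section 3 shows that the order determines the required rate. Section 4 proves the gap theorem and the characterizations, and section 5 applies them. Two lemmas are proved in the Appendix.

## 2 The CV-TMLE in a randomized trial.

Let $O=(W,A,Y)$ consist of covariates, a binary treatment and an outcome. The treatment mechanism $g_0(a\mid w)$ is known and bounded away from zero. Fix probability measures $\nu_W,\nu_Y$ and put $\nu(dw,a,dy)=\nu_W(dw)g_0(a\mid w)\nu_Y(dy)$. Let $\mathcal B$ be the space of bounded measurable functions of $O$, with the supremum norm. Write $\langle h,f\rangle=\int hf\,d\nu$, and define

$$E=\Big\{h\in\mathcal B:\ \langle h,1\rangle=0,\ \int h(w,a,y)\,\nu_Y(dy)\text{ does not depend on }a\Big\}.$$

The model $\mathcal M$ is a nonempty, relatively open, convex subset of $\{Q\in 1+E:\inf Q>0\}$. Its elements are densities with treatment mechanism $g_0$. We identify them with their distributions and write $Qf$ for an expectation. The dimension of $E$ is counted modulo null functions and may be infinite. The data are $n$ i.i.d. draws from $P_0\in\mathcal M$.

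A map is *analytic* if it is locally the sum of a norm-convergent power series. The parameter $\Psi:\mathcal M\to\mathbb R$ is nonconstant and analytic, and has an analytic canonical gradient $D^*:\mathcal M\to\mathcal B$. Thus $\Psi'(Q)h=\langle h,D^*(Q)\rangle$ for $h\in E$. Let $\psi_0=\Psi(P_0)$. For bounded $Y$, the treatment specific means

$$\mu_a(P)=P\{1(A=a)Y/g_0(a\mid W)\}$$

are linear in $P$.

### 2.1 Fluctuations

**Definition 1.** *A fluctuation of dimension $k$ consists of an analytic loss $L:\mathcal M\to\mathcal B$, with $PL(P)\le PL(Q)$ for all $P,Q$, and an analytic map $(Q,\epsilon)\mapsto Q(\epsilon)\in\mathcal M$, defined near $\mathcal M\times\{0\}\subset\mathcal M\times\mathbb R^k$, with $Q(0)=Q$. Its score and information are*

$$S(Q)=-\partial_\epsilon L(Q(\epsilon))\big|_{\epsilon=0},\qquad I(Q)=Q\,\partial_\epsilon^2L(Q(\epsilon))\big|_{\epsilon=0}.$$

*We require that $I(Q)$ is positive definite and that $D^*(Q)=\lambda(Q)^\top S(Q)$ a.e. for some $\lambda(Q)\in\mathbb R^k$.*

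The last requirement is the usual one, that the scores span the efficient influence curve.

Since risk is minimized at the truth, $Q(\epsilon)\,\partial_\epsilon L(Q(\epsilon))=0$ for small $\epsilon$. In particular $QS(Q)=0$ for every $Q$, so also $Q(\epsilon)S(Q(\epsilon))=0$. Differentiating these two identities, with $\dot Q_i=\partial_{\epsilon_i}Q(\epsilon)|_{\epsilon=0}$, gives

$$\langle\dot Q_i,S_l(Q)\rangle=I_{il}(Q)=-Q\,\partial_{\epsilon_i}S_l(Q(\epsilon))\big|_{\epsilon=0}.\tag{1}$$

Hence $\lambda(Q)=I(Q)^{-1}\langle\dot Q,D^*(Q)\rangle$ is analytic, and $h\mapsto\langle h,S(Q)\rangle$ maps $E$ onto $\mathbb R^k$. Its kernel $K(Q)$ is also the kernel of the projection

$$J(Q)h=\dot Q^\top I(Q)^{-1}\langle h,S(Q)\rangle .$$

We construct fluctuations with the following lemma.

**Lemma 1.** *Let $F:\mathcal M\to\mathcal B^k$ be analytic. Suppose that for every $Q$ the map $h\mapsto\langle h,F(Q)\rangle$ sends $E$ onto $\mathbb R^k$, and $\Psi'(Q)h=\ell(Q)^\top\langle h,F(Q)\rangle$ for some $\ell(Q)$. Then there is a fluctuation of dimension $k$ with $\lambda=\ell$ and $PS(Q)=\langle P-Q,F(Q)\rangle$ for all $P,Q\in\mathcal M$.*

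### 2.2 The two estimators and their orders

Split the sample into a fixed number $V\ge3$ of equal folds. Let $P^1_{n,v}$ be the empirical distribution of fold $v$. Let $\hat Q_v\in\mathcal M$ be the initial estimator trained on the other folds. It is measurable and separably valued, and may use external randomization. We write $\operatorname{ave}_v$ for the average over folds, and put

$$\delta_n=\max_v\|\hat Q_v-P_0\|.$$

The *pooled* CV-TMLE of Zheng and van der Laan (2010, section 2) starts from $Q^0_v=\hat Q_v$ and iterates

$$\epsilon^j=\arg\min_\epsilon\ \operatorname{ave}_vP^1_{n,v}L(Q^j_v(\epsilon)),\qquad Q_v^{j+1}=Q_v^j(\epsilon^j).$$

We take the local minimizer nearest to zero, which is the global one when the criterion is convex. With $Q_v^*=\lim_jQ^j_v$, the estimator is

$$\hat\Psi(P_n)=\operatorname{ave}_v\Psi(Q_v^*).$$

The *fold-specific* CV-TMLE runs the iteration separately in each fold and then takes the same average.

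Define

$$R(P,Q)=\Psi(Q)-\Psi(P)+\lambda(P)^\top PS(Q).\tag{2}$$

This differs from the usual remainder in that $\lambda$ is evaluated at $P$ and not at $Q$. Write $R(P,P+h)=\sum_jR_j(P)[h]$, with $R_j(P)$ homogeneous of degree $j$. Since $PS(P+h)=-\langle h,S(P+h)\rangle$, we have $R_0=R_1=0$.

**Definition 2.** *The pooled order $m_{\rm pool}$ is the least $j$ such that $R_j(P)[h]\neq0$ for some $P\in\mathcal M$ and $h\in E$. The fold-specific order $m_{\rm fold}$ is the least $j\geq 1$ such that $\Psi^{(j)}(P)[h^j]\ne0$ for some $P\in\mathcal M$ and $h\in K(P)$. An order is infinite if there is no such $j$. For a finite order, $P$ is called generic if such an $h$ exists at $P$ for this least $j$.*

The generic distributions form a dense open set, by analyticity. In the fold-specific case one applies this to $P\mapsto\Psi^{(j)}(P)[(h-J(P)h)^j]$. For $h\in K(Q)$ we have

$$R(Q+h,Q)=\Psi(Q)-\Psi(Q+h),\tag{3}$$

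so that $2\le m_{\rm pool}\le m_{\rm fold}$.

## 3 The rate required of the initial estimator.

We first describe the targeting step.

**Lemma 2.** *Suppose $\delta_n=o_P(1)$, and let $Z_n=\operatorname{ave}_vP^1_{n,v}S(\hat Q_v)$. With probability tending to one the pooled iteration is well defined and converges, and for a constant $C$*

$$\sup_{j,v}\|Q_v^j-\hat Q_v\|\le C|Z_n|.\tag{4}$$

*Moreover,*

$$\operatorname{ave}_vP_0S(Q_v^*)=-P_nS(P_0)+o_P(n^{-1/2}),\tag{5}$$

$$Q_v^*=\hat Q_v-J(P_0)\operatorname{ave}_w(\hat Q_w-P_0)+O_P(\delta_n^2+n^{-1/2}).\tag{6}$$

*The same holds for each fold-specific iteration, with the averages taken over that fold only and $P_n$ replaced by $P^1_{n,v}$.*

**Theorem 1.** *Fix a fluctuation and one of the two estimators. Let $m$ be its order, and put*

$$T_n=\hat\Psi(P_n)-\psi_0-P_nD^*(P_0).$$

*(i) Suppose that $m=\infty$ and $\delta_n=o_P(1)$, or that $m<\infty$ and $\delta_n=o_P(n^{-1/(2m)})$. Then $T_n=o_P(n^{-1/2})$, so the estimator is efficient.*

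*(ii) Suppose that $m<\infty$ and $P_0$ is generic. Let $r_n\downarrow0$ with $\liminf\sqrt n\,r_n^m>0$. Then there is a nonrandomized initial estimator with $\delta_n\le r_n$ for which $r_n^{-m}T_n$ converges in distribution to a variable that is almost surely nonzero.*

Thus the efficient expansion can fail at $r_n=n^{-1/(2m)}$. At every slower rate, $\sqrt n\,|\hat\Psi(P_n)-\psi_0|$ can tend to infinity in probability.

**Proof of Theorem 1:** By (6), $\|Q_v^*-P_0\|=O_P(\delta_n+n^{-1/2})$.

*The pooled estimator.* From (2) and (5),

$$T_n=\operatorname{ave}_vR(P_0,Q_v^*)+o_P(n^{-1/2}).\tag{7}$$

If $m=\infty$, then $R\equiv0$ by analyticity. Otherwise $R(P_0,Q)=O(\|Q-P_0\|^m)$. This proves (i).

For (ii), choose $h$ of norm one with $R_m(P_0)[h]\ne0$. Let $\xi_v$ be the fractional part of $\sqrt2$ times the number of treated subjects in training sample $v$. For large $n$ set

$$\hat Q_v=P_0+r_n\xi_vh .$$

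We claim that $(\xi_1,\ldots,\xi_V)$ converges to the uniform law on $[0,1]^V$. For a nonzero $a\in\mathbb Z^V$, the integers $b_w=\sum_{v\ne w}a_v$ are not all zero. Therefore

$$\mathbb E\exp\Big(2\pi i\sum_va_v\xi_v\Big)=\prod_w\big(P_0e^{2\pi i\sqrt2\,b_wA}\big)^{n/V}\to0,$$

which proves the claim.

Let $\bar\xi=\operatorname{ave}_v\xi_v$. By (6) and (7),

$$r_n^{-m}T_n=\operatorname{ave}_vR_m(P_0)\big[\xi_vh-\bar\xi J(P_0)h\big]+o_P(1).$$

The average is a polynomial in $\xi\in\mathbb R^V$. At $\xi=(1,1,-2,0,\ldots,0)$ it equals $\{2+(-2)^m\}R_m(P_0)[h]/V$, which is not zero. Hence it is nonzero almost everywhere, and (ii) follows.

*The fold-specific estimator.* Write $Q=Q_v^*$ and decompose $P_0-Q=u+e$, where $e=J(Q)(P_0-Q)$ and $u\in K(Q)$. Since $\langle P_0-Q,S(Q)\rangle=P_0S(Q)$, (5) gives $\|e\|=O_P(n^{-1/2})$ and

$$\Psi'(Q)e=\lambda(Q)^\top P_0S(Q)=-P^1_{n,v}D^*(P_0)+o_P(n^{-1/2}).$$

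Also $\psi_0=\Psi(Q+u)+\Psi'(Q)e+o_P(n^{-1/2})$. Therefore

$$\Psi(Q)-\psi_0-P^1_{n,v}D^*(P_0)=\Psi(Q)-\Psi(Q+u)+o_P(n^{-1/2}).$$

The difference on the right is zero if $m=\infty$. Otherwise it equals $-\Psi^{(m)}(Q)[u^m]/m!+O(\|u\|^{m+1})$. This proves (i).

For (ii), choose $h\in K(P_0)$ of norm one with $\Psi^{(m)}(P_0)[h^m]\ne0$, and set $\hat Q_v=P_0+r_nh$. By (6), $u=-r_nh+o_P(r_n)$. So $r_n^{-m}T_n$ converges to a nonzero constant. □

**Corollary 1.** *Suppose $\lambda$ is constant, as it is when $S=D^*$. Then $m_{\rm pool}=\infty$ if $\Psi$ is affine, and $m_{\rm pool}=2$ otherwise.*

**Proof.** In this case $R(P,Q)=\Psi(Q)-\Psi(P)-\Psi'(Q)(Q-P)$. This vanishes for affine $\Psi$, and in general $R_2(P)[h]=-\Psi''(P)[h,h]/2$. □

### 3.1 Remarks about Theorem 1

The initial estimators in (ii) are centered at $P_0$. The proof is unchanged if the center is any training sample estimator with error $o_P(r_n)$, except that then $\delta_n=O_P(r_n)$. On a finite sample space one can use the maximum likelihood estimator.

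Stopping the iteration early does not avoid the lower bound. For the pooled estimator, take $c=(1,1,-2,0,\ldots,0)$ and $h$ as in the proof. By (1) and the implicit function theorem, there is $z_n=O(r_n^2)$ such that the points

$$Q_{n,i}=P_0+r_nc_ih+\dot P_0^\top z_n,\qquad i=1,\ldots,V,$$

satisfy $\sum_iP_0S(Q_{n,i})=0$. Let the learner return $Q_{n,i}$ when $\xi_v\in[(i-1)/V,i/V)$. With probability tending to $V!/V^V$, each point is returned once. On that event $Z_n=\operatorname{ave}_v(P^1_{n,v}-P_0)S(\hat Q_v)$, which is $O_P(n^{-1/2})$. By (4), the error after any number of steps is then $\operatorname{ave}_iR(P_0,Q_{n,i})+O_P(n^{-1/2})$. The first term has exact order $r_n^m$, so root-$n$ consistency fails whenever $\sqrt n\,r_n^m\to\infty$.

## 4 What a fluctuation of dimension $k$ can achieve.

**Theorem 2.** *For every fluctuation of dimension $k$:*

*(i) either $m_{\rm pool}\le k+2$ or $m_{\rm pool}=\infty$;*

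*(ii) either $m_{\rm fold}\le k+1$ or $m_{\rm fold}=\infty$.*

*If $\dim E\ge k+1$, each finite bound is attained by some parameter and fluctuation.*

**Proof of Theorem 2:** (i) Suppose that $k+3\le m=m_{\rm pool}<\infty$. Choose $Q$ and $h$ with $R_m(Q)[h]\ne0$. The terms $R_j$ with $j<m$ vanish at every point, so for each $u\in E$

$$R(Q+th,Q+su)=R_m(Q)[su-th]+O\big((|s|+|t|)^{m+1}\big).\tag{8}$$

Introduce the expansions

$$\lambda(Q+th)=\sum_j\lambda_jt^j,\qquad QS(Q+su)=\sum_ia_i(u)s^i,\qquad\langle h,S(Q+su)\rangle=\sum_ib_i(u)s^i .$$

By (2), for $i,j\ge1$ the coefficient of $t^js^i$ on the left of (8) is

$$\lambda_j^\top a_i(u)+\lambda_{j-1}^\top b_i(u).\tag{9}$$

By (8), it vanishes when $i+j<m$.

First take $i=1$. Since $a_1(u)=-\langle u,S(Q)\rangle$, we can choose $u_1,\ldots,u_k$ so that $-a_1(u_l)$ is the $l$th unit vector. Let $M$ be the $k\times k$ matrix with rows $b_1(u_l)^\top$. Then (9) gives

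$$\lambda_j=M\lambda_{j-1},\qquad1\le j\le m-2 .$$

Next take $i=2$ and $u=h$, and put $w=M^\top a_2(h)+b_2(h)$. For $1\le j\le m-2$, the coefficient of $t^js^2$ is $w^\top M^{j-1}\lambda_0$. It vanishes for $j\le m-3$, and so in particular for $j=1,\ldots,k$. By the Cayley–Hamilton theorem, $w^\top M^{j-1}\lambda_0=0$ for all $j\ge1$. Thus the coefficient of $t^{m-2}s^2$ is zero. But by (8) it equals $(-1)^m\binom m2R_m(Q)[h]$, a contradiction.

(ii) Let $m=m_{\rm fold}<\infty$. Choose $Q$ and $h\in K(Q)$ with $\Psi^{(m)}(Q)[h^m]\ne0$. Put $h(P)=h-J(P)h\in K(P)$, and let $H:E\to E$ be the derivative of $h(\cdot)$ at $Q$. Define linear functionals on $E$ by

$$\omega_j=\Psi^{(j+1)}(Q)[h^j,\,\cdot\,].$$

For $1\le j\le m-1$, the function $P\mapsto\Psi^{(j)}(P)[h(P)^j]$ is identically zero. Its derivative at $Q$ gives

$$\omega_j=-j\,\omega_{j-1}H,\qquad1\le j\le m-1.\tag{10}$$

By polarization, $\omega_0,\ldots,\omega_{m-2}$ vanish on $K(Q)$, whose annihilator has dimension $k$. Suppose $m\ge k+2$. Then some $\omega_0H^j$ with $j\le k$ lies in the span of its predecessors. That span is invariant under composition with $H$, so it contains $\omega_{m-1}$. Hence $\omega_{m-1}(h)=0$, contrary to the choice of $h$.

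*Sharpness.* For (i), see Theorem 4. For (ii), choose $f_*,f_0,\ldots,f_{k-1}\in\mathcal B$ that define linearly independent functionals on $E$. Put $x=Pf_*$, $y_j=Pf_j$ and

$$\Psi(P)=e^x+\sum_{j<k}x^jy_j .$$

Denote the values at $Q$ by $\tilde x,\tilde y_j$, and let $\Delta=x-\tilde x$. Define $w_j(Q)$ by the following identity of polynomials in $x$:

$$\sum_{j<k}w_j(Q)x^j=e^{\tilde x}\sum_{i=1}^k\frac{\Delta^{i-1}}{i!}+\sum_{j<k}\tilde y_j\frac{x^j-\tilde x^j}{\Delta}.$$

With $F_j(Q)=f_j+w_j(Q)f_*$, we obtain

$$\Psi(P)-\Psi(Q)=\sum_{j<k}x^j\langle P-Q,F_j(Q)\rangle+e^{\tilde x}\sum_{i>k}\frac{\Delta^i}{i!}.$$

Differentiating at $P=Q$ shows that Lemma 1 applies. The space $K(Q)$ contains an $h$ with $\langle h,f_*\rangle=1$, so $m_{\rm fold}=k+1$. □

We next identify the parameters for which no rate is needed. A fluctuation *near* a point is one defined after $\mathcal M$ is replaced by a ball around that point.

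**Theorem 3.** *(i) Let $Q_0\in\mathcal M$. A fluctuation of dimension $k$ with $m_{\rm pool}=\infty$ exists near $Q_0$ if and only if, near $Q_0$, $\Psi(P)$ is the first coordinate of the solution $\beta(P)\in\mathbb R^k$ of*

$$P\{b-a\beta\}=0,\tag{11}$$

*where $a\in\mathcal B^{k\times k}$, $b\in\mathcal B^k$, the matrix $Q_0a$ is invertible, and $\beta'(Q_0)$ maps $E$ onto $\mathbb R^k$.*

*(ii) If a fluctuation of dimension $k$ has $m_{\rm fold}\ge3$ or $m_{\rm pool}\ge3$, then $\Psi''(Q)$ has rank at most $2k$ for all $Q$. Conversely, suppose $\Psi''(Q)$ has rank at most $\rho<\infty$ for all $Q$. Then near each point of a dense open set there is a fluctuation of dimension at most $\rho+1$ with $m_{\rm fold}=\infty$.*

**Proof of Theorem 3:** (i) Given (11), let $F(Q)=b-a\beta(Q)$. Then

$$\langle P-Q,F(Q)\rangle=(Pa)\{\beta(P)-\beta(Q)\}.$$

So Lemma 1 applies near $Q_0$, with $\ell(P)^\top$ equal to the first row of $(Pa)^{-1}$. The same identity shows that $R\equiv0$.

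Conversely, suppose $R\equiv0$ near $Q_0$. The map $Q\mapsto Q_0S(Q)$ vanishes at $Q_0$ and has a surjective derivative there. We can therefore choose $Q_1,\ldots,Q_k$ so that the vectors $Q_0S(Q_j)$ are linearly independent. Let $b=S(Q_0)$, and let $a$ have columns $S(Q_0)-S(Q_j)$. Then $Q_0a$ is invertible, $\beta(Q_0)=0$, and $\beta'(Q_0)h=(Q_0a)^{-1}\langle h,S(Q_0)\rangle$ is surjective.

Put $\beta_0=1-\sum_{j\ge1}\beta_j$. Equation (11) says that $\sum_{j=0}^k\beta_j(P)\,PS(Q_j)=0$. Hence

$$0=\sum_{j=0}^k\beta_j(P)R(P,Q_j)=\sum_{j=0}^k\beta_j(P)\Psi(Q_j)-\Psi(P).$$

So $\Psi$ is a nonconstant affine function of $\beta$. An invertible affine change of $\beta$ preserves the form of (11) and makes $\Psi$ the first coordinate.

(ii) Either hypothesis gives $m_{\rm fold}\ge3$. Then the bilinear form $\Psi''(Q)$ vanishes on $K(Q)\times K(Q)$. Since $K(Q)$ has codimension $k$, the rank is at most $2k$.

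For the converse, consider the functionals $\Psi'(Q)$ and $\Psi''(Q)[u,\cdot]$, $u\in E$. They are represented by $D^*(Q)$ and $(D^*)'(Q)u$, which are analytic in $Q$. Let $k\le\rho+1$ be the largest dimension of their span over $Q\in\mathcal M$, and select $k$ of them that are independent at some point. By analyticity the selected functionals are independent on a dense open set, and there they span all the others.

Apply Lemma 1 to their representers, on a ball in this set. For the resulting fluctuation, $\Psi''(Q)[h,\cdot]=0$ whenever $h\in K(Q)$. If $m=m_{\rm fold}$ were finite, we would have $\omega_1=0$ in (10). Then $\omega_{m-1}=0$, which contradicts the choice of $h$ made there. □

### 4.1 Remarks about Theorems 2 and 3

The relative risk solves $\mu_0\beta=\mu_1$. With the score supplied by Theorem 3 its pooled CV-TMLE needs no rate. With the score $D^*$ it needs $o_P(n^{-1/4})$, by Corollary 1. The two scores differ only by a scalar factor depending on the fit. This factor matters because it sets the weights of the folds in the pooled score equation.

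For a binary outcome, the odds ratio is covered with $k=2$, through the equations $(1-\mu_1)\beta_1=\mu_1\beta_2$ and $\mu_0\beta_2=1-\mu_0$.

Several ideas above have antecedents. In a one-dimensional model, Theorem 3(i) amounts to the classical solution of the equality problem for means with a weight function (Bajraktarević (1958), Páles and Zakaria (2019)). Theorem 2(ii) is a relative of the Monge–Cayley–Salmon theorem and its extension by Landsberg (1999), where lines with high contact at general points of a variety must lie in it. Here the codimension of $K(Q)$ replaces the dimension of the variety.

The role of flat subsets of level sets is familiar from elicitation complexity (Frongillo and Kash (2021)) and double robustness (Ying (2024)). The geometric fact behind the converse in Theorem 3(ii), that a gradient is constant along the null directions of a Hessian of constant rank, goes back at least to Hartman and Nirenberg (1959).

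## 5 Applications.

### 5.1 The log relative risk

**Theorem 4.** *Let $f_0,f_1\in\mathcal B$ have positive means throughout $\mathcal M$, and suppose that $x(P)=Pf_1/Pf_0$ is not constant. Let $\Psi=\eta\circ x$, where $\eta$ is analytic on $(0,\infty)$, has a nowhere vanishing derivative, and is not a rational function. Then for every finite $k$ with $1\le k\le\dim E$, the largest value of $m_{\rm pool}$ among fluctuations of dimension $k$ on $\mathcal M$ is $k+2$.*

With $\eta=\log$, this covers the log relative risk and the log odds in one arm. By Theorem 1, the weakest attainable requirement is $\delta_n=o_P(n^{-1/(2k+4)})$.

**Proof of Theorem 4:** If $m_{\rm pool}=\infty$, then by Theorem 3(i) and Cramer's rule $\Psi$ is locally rational along lines. Along some line $x$ is a nonconstant linear fractional function, so $\eta$ would be rational. Hence $m_{\rm pool}\le k+2$ by Theorem 2. We now construct a fluctuation that attains this bound.

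*Step 1: auxiliary means.* Choose nonnegative $f_2,\ldots,f_k\in\mathcal B$ such that the functions $P\mapsto Pf_j$, $0\le j\le k$, are linearly independent on $\mathcal M$. This is possible because $k\le\dim E$. Let $z_j=Pf_j/Pf_0$ for $1\le j\le k$, so that $z_1=x$. Values at $Q$ carry a tilde. Define polynomials in $t$ by

$$N_P(t)=1+\sum_{j=2}^kz_jt^{j-2},\qquad G(t)=(x-\tilde x)N_Q(t)+(t-\tilde x)\{N_P(t)-N_Q(t)\}.$$

Then $N_P(x)\ge1$, the degree of $G$ is less than $k$, and

$$G(x)=(x-\tilde x)N_P(x).\tag{12}$$

The coefficient vector of $G$ has the form $B(Q)(z-\tilde z)$ for an analytic $k\times k$ matrix $B(Q)$. This matrix is invertible. Indeed, if $G\equiv0$, then evaluation at $t=\tilde x$ gives $x=\tilde x$, and then $N_P=N_Q$.

*Step 2: separating $x$ from $\tilde x$.* Consider the analytic vector function

$$U(t,\tilde x)=\frac{\eta(t)-\eta(\tilde x)}{t-\tilde x}\,(1,t,\ldots,t^{k-1})^\top,\qquad U_j(\tilde x)=\partial_t^jU(t,\tilde x)\big|_{t=\tilde x}.$$

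The determinant of $(U_0,\ldots,U_{k-1})$ is $\eta'(\tilde x)^k\prod_{j<k}j!$, which is not zero. So $U_k=\sum_{j<k}\alpha_jU_j$ for analytic functions $\alpha_j$ on $(0,\infty)$. Let the $k$ components of $\phi$ be a fundamental system of solutions of the linear differential equation

$$\phi^{(k)}=\sum_{j<k}\alpha_j\phi^{(j)}.$$

Its Wronskian never vanishes. Hence there is an invertible analytic matrix $C(\tilde x)$ with $C(\tilde x)\phi^{(j)}(\tilde x)=U_j(\tilde x)$ for $j<k$. The differential equation extends this equality to $j=k$. By Taylor's theorem,

$$U(x,\tilde x)=C(\tilde x)\phi(x)+O(|x-\tilde x|^{k+1}),\tag{13}$$

locally uniformly.

*Step 3: the scores.* Put

$$F(Q)=C(\tilde x)^\top B(Q)\,(f_j-\tilde z_jf_0)_{j=1}^k,\qquad\ell(P)=\frac{\phi(x)}{N_P(x)\,Pf_0}.$$

By (12), $N_P(x)\{\eta(x)-\eta(\tilde x)\}=U(x,\tilde x)^\top B(Q)(z-\tilde z)$. Also $P(f_j-\tilde z_jf_0)=(Pf_0)(z_j-\tilde z_j)$. Inserting (13), we get

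$$\Psi(P)-\Psi(Q)=\ell(P)^\top PF(Q)+O(\|P-Q\|^{k+2}).\tag{14}$$

We have $QF(Q)=0$. A linear combination of the components of $F(Q)$ that annihilates $E$ therefore has mean zero throughout $\mathcal M$, and is trivial by Step 1. Thus $h\mapsto\langle h,F(Q)\rangle$ is surjective. Differentiating (14) at $P=Q$ verifies the remaining hypothesis of Lemma 1. For the fluctuation it supplies, (14) gives $m_{\rm pool}\ge k+2$. □

For the log relative risk with $k=1$, the construction gives $F(Q)=(f_1-\tilde xf_0)/\sqrt{\tilde x}$. With $d=\Psi(Q)-\Psi(P)$, the remainder is

$$R(P,Q)=d-2\sinh(d/2)=-d^3/24+O(d^5).$$

In contrast, every fluctuation has $m_{\rm fold}=\infty$ for the parameters of Theorem 4, because $x$ is constant on $Q+K(Q)$.

### 5.2 A counterexample with stochastic gradient descent

Theorems 1 and 5 of Zheng and van der Laan (2010) assert efficiency when $g_0$ is known and the updated estimator is consistent. Besides a bounded loss and convergence in boundedly many steps, they assume an entropy condition A2 on the family indexed by $\epsilon$, and

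$$\text{A1:}\qquad\Psi(Q)-\psi_0=-P_0D^*(Q)+O\big(|\Psi(Q)-\psi_0|^2\big).$$

The following example meets these conditions but violates the conclusion.

Let there be no covariates, let $g_0=1/2$, and let $Y$ be binary with mean $1/4$ in both arms. Write $p$ for the mean in the treated arm, and take $\Psi=\operatorname{logit}p$. Then $D^*=2A(Y-p)/\{p(1-p)\}$. Use the log-likelihood loss and the standard fluctuation $Q(\epsilon)=(1+\epsilon D^*(Q))\cdot Q$, which replaces $p$ by $p+2\epsilon$. Its score at every $\epsilon$ is $D^*(Q(\epsilon))$, so one step solves the pooled score equation.

Truncate the initial means to $[1/8,3/8]$ and restrict $|\epsilon|\le1/32$, so that the loss is bounded. For consistent initial estimators these restrictions are inactive with probability tending to one, and the fitted $\epsilon$ tends to zero. A1 follows from Taylor's theorem, since the derivative of the logit is bounded away from zero. A2 holds because $D^*$ is bounded and Lipschitz in the scalar $p$ on this range.

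Estimate the control mean by its training sample frequency. Estimate $p$ by $n$ steps of stochastic gradient descent,

$$p\leftarrow p+s_n(Y-p),\qquad s_n=n^{-\gamma},\quad0<\gamma\le1/2,$$

started at $1/2$. Each $Y$ is drawn with replacement from the treated training subjects, independently across steps and folds.

Given the data, the final iterates $\hat p_v$ are independent. Up to an exponentially small term, each is its training mean plus a sum of independent centered variables bounded by $s_n$. The variance of that sum is $(3/32+o_P(1))s_n$. By Lindeberg's theorem, the variables $s_n^{-1/2}(\hat p_v-1/4)$ converge jointly to independent $N(0,3/32)$ variables.

By (6), the updated values satisfy $p_v^*-1/4=\hat p_v-\operatorname{ave}_w\hat p_w+o_P(s_n^{1/2})$. The second derivative of the logit at $1/4$ is $-128/9$. So (7) and the formula for $R_2$ in Corollary 1 give

$$n^{\gamma}\big\{\hat\Psi(P_n)-\psi_0-P_nD^*(P_0)\big\}\ \xrightarrow{d}\ \frac{2}{3V}\,\chi^2_{V-1}.$$

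At the common step size $n^{-1/2}$ the estimator has a first order bias. For $\gamma<1/2$ it is not root-$n$ consistent. Theorem 1(ii) supplies nonrandomized learners that fail in the same way.

The error in the original proofs occurs when A1 is averaged over folds. The average yields $\operatorname{ave}_v|\Psi(Q_v^*)-\psi_0|^2$, which is then replaced by $|\operatorname{ave}_v\Psi(Q_v^*)-\psi_0|^2$. A pooled fluctuation does not control the difference between the two. For the additive effect A1 holds with no remainder, so their Theorems 3 and 4 are not affected.

### 5.3 The Mann–Whitney parameter

Let $\nu_Y$ be uniform on $[0,1]$. Let $q_a(y)=\int Q(w,a,y)\,\nu_W(dw)$ be the outcome density under treatment $a$, and put

$$\Psi(Q)=\int_0^1q_1(y)\int_0^yq_0(t)\,dt\,dy .$$

For a finitely supported sequence $(c_j)_{j\ge1}$, define $h\in E$ by

$$h(w,0,y)=\sum_jc_j\cos2\pi jy,\qquad h(w,1,y)=\sum_jc_j\sin2\pi jy.$$

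Then $\frac12\Psi''(Q)[h,h]=\sum_jc_j^2/(4\pi j)$. Thus the Hessian is positive definite on an infinite-dimensional subspace, and this subspace meets every $K(Q)$ nontrivially. With (3), it follows that every fluctuation has $m_{\rm pool}=m_{\rm fold}=2$ and that every $P_0$ is generic. Both estimators therefore require $\delta_n=o_P(n^{-1/4})$ in the sense of Theorem 1, for every fixed $k$, even though $g_0$ is known.

## 6 Concluding remarks.

For nonlinear parameters, the choice between pooled and fold-specific targeting changes what must be assumed about the learner. Within the class of Definition 1, and locally in the model, pooling can dispense with a rate only for coefficients of linear moment equations. Fold-specific targeting can do so, on a dense open set, whenever the Hessian has bounded rank. For the log relative risk in a trial, one should therefore target each fold separately, or estimate the two means by CV-TMLE and transform afterwards.

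The results concern fluctuations of fixed dimension that are determined by the current fit. They do not cover fluctuations of growing dimension, those that use further estimates from the training sample, or the stacked estimator of Levy (2018). We have also treated the estimator that updates all of $Q$, and not the variant that estimates the law of $W$ from the validation sample. Finally, the supremum norm strengthens the lower bounds, but it makes the sufficient conditions in Theorem 1(i) more restrictive than $L^2$ conditions would be.

## 7 Appendix

**Proof of Lemma 1:** For $f\in\mathcal B$ let

$$\Pi_Qf=f-E_Q(f\mid A,W)+E_Q(f\mid W)-Qf,$$

with the conditional expectations defined by their integral formulas. This is a bounded operator on $\mathcal B$ that is analytic in $Q$. We have $E_Q(\Pi_Qf\mid A,W)=E_Q(f\mid W)-Qf$, so the pointwise product $Q\cdot\Pi_Qf$ lies in $E$. For $h\in E$, the integral $\int h\,d\nu_Y$ does not depend on $a$. Hence $\langle h,E_Q(f\mid A,W)\rangle=\langle h,E_Q(f\mid W)\rangle$, and so $\langle h,\Pi_Qf\rangle=\langle h,f\rangle$.

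Take $L(Q)=-\log Q$ and $Q(\epsilon)=(1+\epsilon^\top\Pi_QF(Q))\cdot Q$. Then $S(Q)=\Pi_QF(Q)$, and $PS(Q)=\langle P-Q,F(Q)\rangle$. The information $Q\{S(Q)S(Q)^\top\}$ is positive definite by the surjectivity assumption. Finally, $\ell(Q)^\top S(Q)$ is a gradient that lies in the tangent space, so it is the canonical gradient. □

**Proof of Lemma 2:** We treat the pooled iteration. The argument applies unchanged to a single fold. Constants $C$ refer to a fixed neighborhood of $P_0$.

*Convergence.* For $\mathbf Q=(Q_v)$ let $Z(\mathbf Q)=\operatorname{ave}_vP^1_{n,v}S(Q_v)$. Then $|Z_n|\le C\delta_n+|P_nS(P_0)|=O_P(\delta_n+n^{-1/2})$. Consider the matrices

$$\partial_\epsilon^2\operatorname{ave}_vP^1_{n,v}L(Q_v(\epsilon))\qquad\text{and}\qquad-\partial_\epsilon Z(\mathbf Q(\epsilon)).$$

At $Q_v=P_0$ and $\epsilon=0$, both are sample means of fixed bounded functions with expectation $I(P_0)$, by (1). Let $\sigma$ be the least eigenvalue of $I(P_0)$. By continuity in supremum norm there is $d>0$ such that, with probability tending to one, both matrices are within $\sigma/8$ of $I(P_0)$ whenever $\max_v\|Q_v-P_0\|\le d$ and $|\epsilon|\le d$.

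On this event the criterion is strongly convex on $|\epsilon|\le d$, with gradient $-Z(\mathbf Q)$ at zero. If $|Z(\mathbf Q)|<\sigma d/4$, it has a unique local minimizer $\epsilon$ in this ball, which is interior and satisfies $|\epsilon|\le2|Z(\mathbf Q)|/\sigma$. Let $\bar M_1,\bar M_2$ be the averages of the two matrices along $[0,\epsilon]$. Then $Z(\mathbf Q)=\bar M_1\epsilon$, and

$$|Z(\mathbf Q(\epsilon))|=|(\bar M_1-\bar M_2)\epsilon|\le|Z(\mathbf Q)|/2 .$$

Also $\|Q_v(\epsilon)-Q_v\|\le C|\epsilon|$. Since $\delta_n$ and $Z_n$ are $o_P(1)$, induction shows that with probability tending to one the iterates stay in the neighborhood and

$$|\epsilon^j|\le C2^{-j}|Z_n|.\tag{15}$$

This proves convergence, the bound (4), and $Z(\mathbf Q^*)=0$.

*Proof of (5).* Fix a small $\kappa>0$, and let $\mathcal E$ be the set of sequences $\vec\epsilon$ with $|\epsilon^j|\le\kappa2^{-j}$. For $\|Q-P_0\|\le\kappa$, let $Q[\vec\epsilon\,]$ be the limit of the successive updates. Since $Q(0)=Q$,

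$$\|Q(\epsilon)-\tilde Q(\tilde\epsilon)\|\le(1+C|\epsilon|)\|Q-\tilde Q\|+C|\epsilon-\tilde\epsilon|.$$

So $\vec\epsilon\mapsto Q[\vec\epsilon\,]$ is Lipschitz for the $\ell^1$ norm, uniformly in $Q$ and small $\kappa$. For $0<\tau<1$, discard all but $O(\log(2/\tau))$ coordinates and place the others on a grid. This covers $\mathcal E$ by $\exp\{C\log^2(2/\tau)\}$ balls of $\ell^1$ radius $\tau\kappa$.

Consequently each coordinate of the class $\{S(Q[\vec\epsilon\,])-S(P_0):\vec\epsilon\in\mathcal E\}$ has envelope $C\kappa$ and a bounded uniform entropy integral. The expected supremum of an empirical process is at most a constant times the uniform entropy integral times the $L^2$ norm of the envelope (van der Vaart and Wellner (1996), Theorem 2.14.1). Following Lemma 2 of Zheng and van der Laan (2010), we apply this conditionally on $\hat Q_v$. On $\{\|\hat Q_v-P_0\|\le\kappa\}$ it gives

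$$\mathbb E\Big[\sup_{\vec\epsilon\in\mathcal E}\big|\sqrt n(P^1_{n,v}-P_0)\{S(\hat Q_v[\vec\epsilon\,])-S(P_0)\}\big|\ \Big|\ \hat Q_v\Big]\le C\kappa .$$

By (15), the fitted sequence lies in $\mathcal E$ with probability tending to one. As $\kappa$ is arbitrary,

$$(P^1_{n,v}-P_0)\{S(Q_v^*)-S(P_0)\}=o_P(n^{-1/2}).$$

Averaging over $v$, and using $Z(\mathbf Q^*)=0$ and $P_0S(P_0)=0$, gives (5).

*Proof of (6).* Summing the updates and using (15),

$$Q_v^*=\hat Q_v+e+O\big((\delta_n+|Z_n|)^2\big),\qquad e=\dot P_0^\top\sum_j\epsilon^j .$$

The vector $e$ is common to all folds and satisfies $J(P_0)e=e$. Moreover $P_0S(Q)=-\langle Q-P_0,S(P_0)\rangle+O(\|Q-P_0\|^2)$, so (5) implies

$$J(P_0)\operatorname{ave}_v(Q_v^*-P_0)=O_P(\delta_n^2+n^{-1/2}).$$

Solving these two displays for $e$ gives (6). □
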